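# The Least Attainable Bias in High Dimensional Logistic Regression with Gaussian-Perturbed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** No estimator of a logistic regression slope is exactly unbiased, whatever the sample size. We study how small the worst-case bias can be made, conditionally on the design, when the $p$ slopes range over a fixed ball and the variance is unrestricted. With an intercept in $[-a,a]$, we give an explicit lower bound for every design. When $p\log n=o(n)$, it is attained up to a factor $e^{o(n)}$, in probability, on any design of operator norm $O(\sqrt n)$ that carries a Gaussian perturbation of at least inverse polynomial size. For standard Gaussian covariates the least bias is then $\tanh(a/4)^{n+o(n)}$, the same as for a binomial log-odds with no covariates. Without an intercept, for standard Gaussian covariates and $n\ge Cp\log n$, the least bias is doubly exponentially small: the logarithm of its reciprocal is $n2^{n/p}$, up to factors polynomial in $p$. Such accuracy requires an enormous second moment, and we determine the trade-off up to factors polynomial in $n$ in the exponent.

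## 1. Introduction

The finite sample bias of the maximum likelihood estimator in logistic regression has motivated many corrections, reviewed by Stolte et al. (2024). For a fixed number $p$ of covariates, adjusted scores (Firth 1993) and the iterated bootstrap (Hall and Martin 1988) remove leading terms of an expansion in powers of $1/n$. The problem is more severe when $p$ grows with $n$ (Sur and Candès 2019).

Guerrier et al. (2019) proposed a stronger goal than removing finitely many terms. They call an estimator *Phase Transition (PT) unbiased* if its bias is exactly zero for all sufficiently large $n$. They claim this property for the Iterative Bootstrap (IB) under regularity conditions, with logistic regression as their main application. The approach is developed by Guerrier et al. (2020) and by Zhang et al. (2022), who obtain bias bounds polynomial in $p$ and $1/n$, and zero bias when the initial estimator has a linear bias function. Related work aims at a bias negligible against the standard error. Lin et al. (2024) achieve this for Z-estimators when $p^{3/2}/n\to0$, up to logarithms. Chang and Kuchibhotla (2026) achieve it for linear projection parameters when $p\log^2n=o(n)$.

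These results concern particular estimators. To see how far they can be improved, we consider all estimators at once.

**Definition 1 (Least bias).** The least bias for a parameter $\psi(\theta)$ over a set $\Theta$ is
$$\inf_T\,\sup_{\theta\in\Theta}\,|\mathbb E_\theta[T]-\psi(\theta)|,$$
where the infimum is over all integrable estimators.

For a binomial log-odds, it is classical that this quantity is positive and that computing it is a problem of polynomial approximation. This view of bias is central to Paninski (2003) and Jiao and Han (2020). With continuous covariates, the possible expectations form a space of dimension $2^n$ that depends on the design. To our knowledge, the size of the least bias has not been determined in this setting, even for one covariate.

In this article we determine its exponential rate for Gaussian-perturbed designs with an intercept, and its doubly exponential rate for standard Gaussian designs without one. Both results concern slopes in a fixed ball and need $n$ to be large compared with $p\log n$. They describe a limit on bias correction. The estimators that attain them are not meant for practical use.

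Section 2 gives the setting, Section 3 the main results, and Section 4 two examples. The longer proofs are in the appendices.

## 2. Mathematical Setup

Let $X$ be an $n\times p$ matrix with rows $x_i^\top$, where $n\ge2$. Given $X$, the responses $Y_i\in\{0,1\}$ are independent with log-odds $\alpha+x_i^\top\beta$. For fixed $a\ge0$ and $R>0$, the parameter space is
$$\Theta_a=[-a,a]\times\mathcal B,\qquad \mathcal B=\{\beta\in\mathbb R^p:\|\beta\|\le R\}.$$
Thus $a=0$ is the model without an intercept. We use the Euclidean norm for vectors and the operator norm for matrices.

For a unit vector $u$, let $B_a(u)$ be the least bias for $u^\top\beta$ over $\Theta_a$, conditionally on $X$. A simulation-based estimator may be replaced by its conditional mean given the responses. This preserves its bias and does not increase its second moment. It therefore suffices to consider functions $T:\{0,1\}^n\to\mathbb R$. With $|y|=\sum_i y_i$ and $s_y=\sum_i y_ix_i$, we have
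$$\mathbb E_{\alpha,\beta}[T]=\frac1Z\sum_yT(y)\,e^{\alpha|y|+\beta^\top s_y},\qquad Z=\prod_{i=1}^n\big(1+e^{\alpha+x_i^\top\beta}\big)\ge1.\tag{1}$$

We consider two assumptions on the design. In both, $G$ is an $n\times p$ matrix of independent standard normal variables.

**Assumption A.** For a constant $K\ge1$, we have $X=X_0+\sigma G$, where $X_0$ is deterministic, $\|X_0\|\le K\sqrt n$ and $n^{-K}\le\sigma\le K$.

This is the perturbation model of smoothed analysis (Spielman and Teng 2004). The matrix $X_0$ may be unbalanced, discrete or singular. The responses follow the model with the observed design $X$. Section 4.2 shows that the perturbation cannot simply be dropped.

**Assumption A\*.** We have $X=G$.

Probabilities in the theorems refer to $G$. The letters $C,c$ denote positive constants that depend only on $a,R,K$ and a tolerance $\varepsilon$. Their values may change from line to line.

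## 3. Main Results

### 3.1. Models with an Intercept

Let $a>0$. For $o\in\mathbb R$, define
$$q(o)=\sqrt{\frac{1+e^{o-a}}{1+e^{o+a}}},\qquad \phi(o)=\frac{1-q(o)}{1+q(o)},\qquad \Lambda(X)=\max_{\beta\in\mathcal B}\prod_{i=1}^n\phi(x_i^\top\beta).$$
We have $q(o)\in(e^{-a},1)$ and $q(o)q(-o)=e^{-a}$. The identity
$$\phi(o)=\frac{e^o(e^a-e^{-a})}{\big(\sqrt{1+e^{o+a}}+\sqrt{1+e^{o-a}}\big)^2}$$
shows that $0<(\log\phi)'<1$. Since $\phi(0)=\tanh(a/4)$ and $\phi(\infty)=\tanh(a/2)$, every design satisfies
$$\tanh(a/4)^n\le\Lambda(X)\le\tanh(a/2)^n.\tag{2}$$

**Theorem 1.** *Let $a>0$.*

1. *For every $n$, $p$, design $X$ and unit vector $u$,*
$$B_a(u)\ge e^{-2}\min\Big\{R,\frac1{\sqrt n\,\|X\|}\Big\}\,\Lambda(X).$$
2. *Under Assumption A, for every $\varepsilon\in(0,1)$ there is a constant $C$ such that, if $n\ge Cp\log n$, then with probability at least $1-\varepsilon$,*
$$B_a(u)\le e^{\varepsilon n}\Lambda(X)\quad\text{for all unit vectors }u.$$

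The second part is proved in Appendix C. We prove the first here because it explains the form of $\Lambda(X)$. It uses the classical Bernstein–Walsh argument for the growth of rational functions.

**Proof of part 1.** Let $T$ have worst-case bias $b$. Fix $\beta\in\mathcal B$, and write $o_i=x_i^\top\beta$ and $z=e^\alpha\in I=[e^{-a},e^a]$. By (1), the bias is a rational function $E(z)$, with denominator $\prod_i(1+ze^{o_i})$ and numerator of degree at most $n$. Moreover, $E(\infty)=T(1,\dots,1)-u^\top\beta$.

The function
$$w(z)=\sqrt{\frac{z-e^{-a}}{z-e^a}}\tag{3}$$
maps the complement of $I$ in the Riemann sphere conformally onto the right half-plane. It satisfies $w(\infty)=1$, $w(0)=e^{-a}$ and $w(-e^{-o})=q(o)$. The product $\prod_i\{w(z)-q(o_i)\}/\{w(z)+q(o_i)\}$ therefore cancels the poles of $E$ and has modulus at most one. The maximum principle gives
$$|T(1,\dots,1)-u^\top\beta|\,\prod_i\phi(x_i^\top\beta)\le b.\tag{4}$$

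Let $\beta^*$ attain $\Lambda(X)$, and put $h=\min\{1,(R\sqrt n\|X\|)^{-1}\}$. The points $\beta_\pm=(1-h)\beta^*\pm hRu$ lie in $\mathcal B$, and $\sum_i|x_i^\top(\beta_\pm-\beta^*)|\le2$. At both points the product in (4) is at least $e^{-2}\Lambda(X)$. The triangle inequality gives $2hR\le2e^2b/\Lambda(X)$. ∎

The obstruction comes from a single outcome, the sample in which every response is a success. The second part of Theorem 1 says that, on the exponential scale, there is no other obstruction.

**Remark 1.** Theorem 1 quantifies the fact that no estimator is PT-unbiased throughout $\Theta_a$. The proof of PT-unbiasedness in Guerrier et al. (2019) passes through their Lemma 1. That lemma implies that a sequence vanishes eventually if it is $O(n^{-k})$ for every $k$, from a starting index common to all $k$. This is false, since $e^{-n}\le k!\,n^{-k}$ for all $n\ge1$ and all $k$.

### 3.2. Models without an Intercept

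An intercept separates the terms of (1) according to the number of successes. Without it, all $2^n$ terms can compensate for one another.

**Theorem 2.** *Under Assumption A\*, for every $\varepsilon\in(0,1)$ there are constants $C,c$ such that, if $n\ge Cp\log n$, then with probability at least $1-\varepsilon$,*
$$c\,p^{-5/2}\,n\,2^{n/p}\;\le\;\log\frac1{B_0(u)}\;\le\;C\,p\,n\,2^{n/p}\quad\text{for all unit vectors }u.$$

The proof is in Appendix D. For fixed $p$, the two bounds agree up to a constant factor. Throughout the stated range they give
$$\log\log\frac1{B_0(u)}=\frac np\log2+\log n+O(\log 2p).$$

The rate has a simple interpretation. By (1), we must approximate derivatives of $s\mapsto e^{\beta^\top s}$ from its values at the $2^n$ subset sums $s_y$. These points support polynomial interpolation up to a degree $d$ of about $2^{n/p}$, and the Taylor remainder at that degree is about $d^{-d}$. The main work is to show this for points that are strongly dependent and irregularly spaced.

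### 3.3. The Cost in Second Moment

Doss and Sethuraman (1989) showed, under mild conditions, that driving the bias to zero makes the variance diverge when no unbiased estimator exists. Here the bias has a positive floor, and we can describe how that floor is approached. Let $B_0(u,M)$ be the least bias without an intercept among estimators with $\sup_{\beta\in\mathcal B}\mathbb E_{0,\beta}[T^2]\le M^2$.

**Theorem 3.** *Under Assumption A\*, for every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $n\ge Cp\log n$ and $u$ is a fixed unit vector, then with probability at least $1-\varepsilon$, for all $M\ge e$,*
$$n^{-34}\min\{\log M,2^{n/p}\}\;\le\;1+\log\frac R{B_0(u,M)}\;\le\;n^{7}\min\{\log M,2^{n/p}\}.$$

The proof is in Appendix E, and the powers of $n$ are not optimized. Up to these powers, the exponent of the bias grows like $\log M$ until $\log M$ reaches $2^{n/p}$, and then stops growing.

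**Remark 2.** Our constructions do not cover the regime in which $p$ is proportional to $n$. We also do not claim that the rate in Theorem 1 is attainable with bounded variance. The lower bounds on the bias apply to all estimators, including the IB and any iteration of it.

## 4. Application: Two Standard Designs

### 4.1. Gaussian Covariates

**Corollary 1.** *Let $a>0$, and let the $x_i$ be independent $\mathcal N(\mu,I_p)$ vectors with $\|\mu\|$ fixed. If $p\log n=o(n)$, then in probability, uniformly over unit vectors $u$,*
$$\frac1n\log B_a(u)\longrightarrow\max_{0\le r\le R}\mathbb E\big[\log\phi\big(r(\|\mu\|+\zeta)\big)\big],\qquad\zeta\sim\mathcal N(0,1).$$
*The limit equals $\log\tanh(a/4)$ if $\mu=0$, and is strictly larger otherwise.*

**Proof.** Assumption A holds, and $\|X\|=O_{\rm p}(\sqrt n)$. By Theorem 1, it suffices to find the limit of $n^{-1}\log\Lambda(X)$. Since $\log\phi$ is 1-Lipschitz, the symmetrization and contraction inequalities (Ledoux and Talagrand 1991) give
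$$\mathbb E\sup_{\beta\in\mathcal B}\Big|\frac1n\sum_i\log\phi(x_i^\top\beta)-\mathbb E\log\phi(x_1^\top\beta)\Big|\le4R\sqrt{\frac{p+\|\mu\|^2}n}.$$
As $\phi$ is increasing, the expectation is largest on the sphere $\|\beta\|=r$ when $\beta$ points along $\mu$. This proves the limit.

Next, $\phi(o)=\tanh\{-\frac12\log q(o)\}$ and $q(o)q(-o)=e^{-a}$. Concavity of $\log\tanh$ gives $\phi(o)\phi(-o)\le\tanh(a/4)^2$. Hence $r=0$ is optimal when $\mu=0$. When $\mu\ne0$, the derivative in $r$ at zero is $\|\mu\|(\log\phi)'(0)>0$. ∎

For comparison, consider $\ell$ Bernoulli trials with a common log-odds $\theta\in[-b,b]$. The expectations of estimators are the polynomials of degree at most $\ell$ in $x=\tanh(\theta/2)/\tanh(b/2)$. With $\rho=\tanh(b/4)$ and Chebyshev polynomials $\mathsf T_k$, we have the classical expansion $\theta=4\sum_{k\text{ odd}}\rho^k\mathsf T_k(x)/k$. A Chebyshev coefficient is at most twice the uniform norm, so
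$$\frac{2\rho^{\ell+2}}{\ell+2}\le\text{least bias for }\theta\le\frac{4\rho^{\ell+1}}{1-\rho^2}.\tag{5}$$
Take $\ell=n$ and $b=a$. With $o(n/\log n)$ standard Gaussian covariates, every slope has the same bias exponent as the intercept of a model with no covariates.

### 4.2. The One-Way Layout

Take $p+1$ groups of size $\ell=n/(p+1)$, and let $X_0$ contain the indicators of the first $p$ groups. For the design $X_0$, restrict the parameters to $\alpha=0$ and $\beta=\theta e_1$. Then (5) gives $B_a(e_1)\ge e^{-Cn/p}$.

For the design $X_0+n^{-K}G$ with $a>0$ and $n\ge Cp\log n$, Theorem 1 and (2) give $B_a(e_1)\le e^{-cn}$ with high probability. A polynomially small change in the covariates thus multiplies the bias exponent by a factor of order at least $p$. In particular, the second part of Theorem 1 fails for $\sigma=0$.

## Appendix A: Notation and Organisation of the Appendices

Appendix B establishes an approximation property of random subset sums. Appendices C, D and E prove Theorems 1, 2 and 3. By increasing the constant in $n\ge Cp\log n$, we may assume that $n$ is large and $p\le n$. Each proof uses a bounded number of events, whose failure probabilities we take to sum to at most $\varepsilon$.

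For a finite set $S\subset\mathbb R^p$, let $\mathcal E(S)$ be the real span of the functions $\beta\mapsto e^{\beta^\top s}$, $s\in S$. We use two published inequalities.

**Tube inequality** (Basu and Lerario 2023, Theorem 1.1). Let $Q$ be a nonzero real polynomial of degree at most $k$ on $\mathbb R^p$. The fraction of a ball of radius $r$ that lies within distance $\delta$ of the real zero set of $Q$ is at most
$$16pk\frac\delta r\Big(1+(4k+1)\frac\delta r\Big)^{p-1}.$$

**Remez inequality** (Brudnyi and Ganzburg 1973). Let $D\subset\mathbb R^p$ be a convex body, and let $E\subset D$ have positive measure. Every real polynomial $P$ of degree at most $d$ satisfies
$$\sup_D|P|\le\Big(\frac{4p\operatorname{vol}D}{\operatorname{vol}E}\Big)^d\sup_E|P|.$$

## Appendix B: Approximation from Random Subset Sums

Second moment estimates for subset sums go back to Erdős and Rényi (1965). Lueker (1998) and Becchetti et al. (2022) prove that random subset sums approximate every point of an interval or a cube. We need only most points of some ball, but at the scale $2^{-m/p}$. The passage from a discrete set to a sublevel set of positive volume follows the idea of Yomdin (2011).

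**Lemma 1.** *Let $v_j=b_j+g_j$, $j=1,\dots,m$, where the $g_j$ are independent $\mathcal N(0,I_p)$ vectors and the $b_j$ are deterministic, with $\sum_j\|b_j\|^2\le\kappa^2mp$ and $\kappa\ge1$. Let $S$ be their set of subset sums. For each $\varepsilon\in(0,1)$ there are constants $C,c$, depending only on $\varepsilon$, such that the following holds with probability at least $1-\varepsilon$ if $m\ge Cp\log(2\kappa m)$.*

*There is a ball $D$ of radius at least $1/\kappa$, centred within distance one of $S$, such that*
$$\sup_D|P|\le2(8p)^d\max_S|P|\tag{B.1}$$
*for every integer $1\le d\le c(\kappa p)^{-3/2}2^{m/p}$ and every real polynomial $P$ of degree at most $d$.*

**Proof.** Put
$$A=C_1\kappa,\qquad\delta=A\sqrt{mp}\,2^{-m/p},\qquad r=\sqrt{m/(10A)}.$$
We choose $C_1$ large and then $C$ large. In particular, $\delta\le1$ and $r\ge1/\kappa$. Let $f$ be the density of a uniformly chosen subset sum plus an independent uniform point of the ball of radius $\delta$ about the origin.

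*Step 1: a lower bound on $\|f\|_2$.* With probability at least $1-\varepsilon/2$, we have $\sum_j\|g_j\|^2\le2mp$. The total variance of $f$ is then at most $\sum_j\|v_j\|^2/4+\delta^2\le2\kappa^2mp$. Thus $f$ gives mass at least $1/2$ to a ball of radius $2\kappa\sqrt{mp}$, whose volume is at most $(8\pi e\kappa^2m)^{p/2}$. By the Cauchy–Schwarz inequality,
$$\|f\|_2^2\ge\tfrac14(8\pi e\kappa^2m)^{-p/2}.\tag{B.2}$$

*Step 2: high frequencies.* Let $k_\delta$ be the uniform density on the ball of radius $\delta$, and let $J\sim\mathrm{Bin}(m,1/2)$. Independence gives
$$\mathbb E|\hat f(\xi)|^2\le|\hat k_\delta(\xi)|^2\Big(\frac{1+e^{-\|\xi\|^2/2}}2\Big)^m=|\hat k_\delta(\xi)|^2\,\mathbb E\,e^{-J\|\xi\|^2/2}.$$
Define $H=(2\pi)^{-p}\int_{\|\xi\|^2>Ap/m}|\hat f|^2$. We bound $\mathbb EH$ by splitting according to $J$.

- The case $J=0$ contributes at most $2^{-m}\|k_\delta\|_2^2\le(4A^2m)^{-p/2}$, since the ball contains a cube of side $2\delta/\sqrt p$.
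- The case $1\le J<m/4$ contributes at most $e^{-m/8}$, by Hoeffding's inequality.
- For $J\ge m/4$, the integrand is at most $e^{-Ap/16}e^{-m\|\xi\|^2/16}$. This contributes at most $e^{-Ap/16}\{4/(\pi m)\}^{p/2}$.

For large $C_1$ and $C$, the sum is at most $\varepsilon/200$ times the right side of (B.2). By Markov's inequality and Step 1, $H\le\|f\|_2^2/100$ with probability at least $1-\varepsilon$. We work on this event.

*Step 3: a ball that is mostly covered.* Let $V$ be uniform on the ball of radius $r$ about the origin. For $\|\xi\|^2\le Ap/m$, we have $1-\mathbb E\cos(\xi^\top V)\le r^2\|\xi\|^2/(2p)\le1/20$. Plancherel's identity gives
$$\int f(t)^2\,\Pr\{f(t+V)=0\}\,dt\le\mathbb E_V\|f-f(\cdot+V)\|_2^2\le\tfrac1{10}\|f\|_2^2+4H<\tfrac14\|f\|_2^2.$$
Hence some $t$ with $f(t)>0$ satisfies $\Pr\{f(t+V)=0\}<1/4$. Let $D$ be the ball of radius $r$ about $t$. Its centre, and at least three quarters of its volume, lie within distance $\delta$ of $S$.

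*Step 4: polynomials.* Suppose that $|P|\le1$ on $S$ and
$$1\le d\le\frac r{200p\delta}=\frac{2^{m/p}}{200\sqrt{10}\,(Ap)^{3/2}}.$$
The polynomial $P^2-4$ is nonzero. By the tube inequality, the fraction of $D$ within distance $\delta$ of its zero set is at most $(32/200)e^{9/200}<1/4$.

Therefore at least half of $D$ consists of points joined to $S$ by a segment on which $P^2\ne4$. At these points $|P|<2$. The Remez inequality gives $\sup_D|P|\le2(8p)^d$, and (B.1) follows by scaling. ∎

We call $S$ *$(d,L)$-norming* if (B.1) holds for all polynomials of degree at most $d$ on some ball $D$ of radius at least $1/L$, and both $S$ and the centre of $D$ lie within distance $L$ of the origin.

**Lemma 2.** *Let $S$ be $(d,L)$-norming, where $L\ge p$, $d\ge L^{16}$, and $L$ exceeds a constant depending on $R$. For every $s_0$ with $\|s_0\|\le L$, there are real numbers $c_s$ such that*
$$\sum_{s\in S}|c_s|\le d^{d/4},\qquad\sup_{\beta\in\mathcal B}\Big|e^{\beta^\top s_0}-\sum_{s\in S}c_se^{\beta^\top s}\Big|\le d^{-d/2}.$$

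**Proof.** Let $P$ have degree at most $d$. On the line through $s_0$ and the centre of $D$, Chebyshev's growth bound gives $|P(s_0)|\le(4L^2)^d\sup_D|P|$. Hence
$$|P(s_0)|\le2(32L^3)^d\max_S|P|\le d^{d/4}\max_S|P|.$$
By the Hahn–Banach theorem, there are weights with $\sum|c_s|\le d^{d/4}$ such that $P(s_0)=\sum c_sP(s)$ for all such $P$.

Apply this identity to the Taylor polynomial of degree $d$ of $s\mapsto e^{\beta^\top s}$. Its remainder is at most $(eRL/d)^d$ for $\|s\|\le L$. The total error is at most $(1+d^{d/4})(eRd^{-15/16})^d\le d^{-d/2}$. ∎

## Appendix C: Attaining the Bound with an Intercept

We prove the second part of Theorem 1. We work on the event $\|G\|\le3\sqrt n$, which has probability at least $1-e^{-n/2}$. On this event $\|X\|\le4K\sqrt n$, and $\|s_y\|\le4Kn$ for every $y$.

*Step 1: a family of estimators.* Put $m=\lceil C_2p\log n\rceil$ and $N=n-2m$. Pair the last $2m$ observations, and let $S$ be the set of subset sums of
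$$v_j=x_{N+2j}-x_{N+2j-1},\qquad j=1,\dots,m.$$
The vectors $v_j/(\sqrt2\sigma)$ satisfy Lemma 1 with $\kappa=Kn^{K+1/2}$. Put $L=n^{\lceil2K\rceil+5}$ and $d=L^{16}$. For $C_2$ large, the lemma and rescaling show that $S$ is $(d,L)$-norming with the required probability. The constant in $n\ge Cp\log n$ is chosen last, so $m/n$ can be made as small as we wish.

For $0\le k\le N$, consider the outcomes whose first $N$ entries are $k$ ones followed by zeros, and which have exactly one success in each pair. They have $|y|=m+k$, and their sums $s_y$ form a translate $s^{(k)}+S$ with $\|s^{(k)}\|\le4Kn$. Write $z=e^\alpha$. By (1), for any $F_0,\dots,F_N\in\mathcal E(S)$ there is an estimator with
$$Z\,\mathbb E_{\alpha,\beta}[T]=\sum_{k=0}^Nz^{m+k}e^{\beta^\top s^{(k)}}F_k(\beta).\tag{C.1}$$

*Step 2: an extremal rational function.* Write $o_i=x_i^\top\beta$ and $Z=Z_1Z_2$, where $Z_1(z)=\prod_{i\le N}(1+ze^{o_i})$. With $w=w(z)$ from (3), define
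$$\Pi(z)=\prod_{i\le N}\frac{w-q(o_i)}{w+q(o_i)},\qquad\Omega(z)=\frac{\Pi(z)+\Pi(z)^{-1}}2.$$
This is the Chebyshev–Markov rational function with poles $-e^{-o_i}$ (see Borwein and Erdélyi 1995). Since
$$w^2-q(o)^2=\frac{(e^a-e^{-a})(1+ze^o)}{(z-e^a)(1+e^{o+a})},$$
we have
$$\Omega Z_1=\frac{(z-e^a)^N}2\prod_{i\le N}\frac{1+e^{o_i+a}}{e^a-e^{-a}}\,\Big[\prod_{i\le N}\{w-q(o_i)\}^2+\prod_{i\le N}\{w+q(o_i)\}^2\Big].\tag{C.2}$$
The bracket is a polynomial of degree $N$ in $w^2$. Thus $\Omega Z_1$ is a polynomial of degree at most $N$ in $z$. For real $\beta$, we have $|\Omega|\le1$ on $I$, because the boundary values of $w$ are imaginary.

We also need complex $\beta$, in the set
$$\mathcal U=\{\beta\in\mathbb C^p:|\operatorname{Re}\beta_j|<R+1,\ |\operatorname{Im}\beta_j|<n^{-2}\text{ for all }j\}.$$
On $\mathcal U$, we have $|\operatorname{Im}o_i|\le C/n$ and $\sum_i|o_i|\le Cn^2$. The function $q$ is analytic with bounded derivative on $|\operatorname{Im}o|\le1$. Hence each $q(o_i)$ lies within $C/n$ of $[e^{-a},1]$.

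Let $\eta\in(0,1)$ be a small constant. If $|z|\le\eta$, then $w(z)$ is within $C\eta$ of $e^{-a}$. If $|z|\ge1/\eta$, it is within $C\eta$ of $1$. In both regions every factor of $\Pi$ has modulus at most $\tanh(a/2)+C\eta+C/n$, which is bounded away from one. Consequently $1/\Omega=2\Pi/(1+\Pi^2)$ is jointly analytic in $(z,\beta)$ there, and $|1/\Omega|\le3|\Pi|\le3$.

For real $\beta$, the $i$th factor of $\Pi$ equals $-\phi(-o_i)$ at zero and $\phi(o_i)$ at infinity. Since $\mathcal B$ is symmetric, in both regions and for $\beta\in\mathcal B$,
$$|1/\Omega|\le3\Lambda_\eta,\qquad\Lambda_\eta=\max_{\beta\in\mathcal B}\prod_{i\le N}\{\phi(o_i)+\eta'\},\tag{C.3}$$
where $\eta'=C_3\eta$ and $C_3\ge1$ depends only on $a$.

To compare $\Lambda_\eta$ with $\Lambda(X)$, use $\phi(o)\ge\phi(0)e^{-|o|}$. Separating $|o|\le\frac12\log(1/\eta')$ from its complement gives
$$\log\Big(1+\frac{\eta'}{\phi(o)}\Big)\le C\sqrt{\eta'}+\frac{Co^2}{\log(1/\eta')},$$
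with $C$ depending only on $a$. On $\mathcal B$ we have $\sum_io_i^2\le16K^2R^2n$. We can therefore fix $\eta$ so that these logarithms sum to at most $\varepsilon n/2$. Each of the $2m$ factors omitted from $\Lambda_\eta$ is at least $\eta$, so
$$\Lambda_\eta\le\eta^{-2m}e^{\varepsilon n/2}\Lambda(X).\tag{C.4}$$

*Step 3: removing the extreme powers of $z$.* Define a polynomial $V(z)$ by adding two groups of terms:

- the terms of degrees $0,\dots,m-1$ in the Taylor series of $Z_2/\Omega$ at zero;
- the terms of degrees $m+1,\dots,2m$ in its Laurent series at infinity.

Then $Z_2/\Omega-V=O(z^m)$, both at zero and at infinity. It follows that the polynomial $Z-\Omega Z_1V=\Omega Z_1(Z_2/\Omega-V)$ has the form
$$Z-\Omega Z_1V=\sum_{k=0}^Nc_k(\beta)z^{m+k}.$$

Let $\beta\in\mathcal B$. By (C.3) and Cauchy's estimates on the circles of radii $\eta$ and $1/\eta$, each coefficient of $V$ has modulus at most $3\eta^{-m}Z_2(1)\Lambda_\eta$. On $I$ we have $Z_2(z)\ge e^{-2am}Z_2(1)$. Using (C.4) and taking $m/n$ small, we obtain on $\Theta_a$
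$$\Big|1-\frac1Z\sum_{k=0}^Nc_k(\beta)z^{m+k}\Big|=\Big|\frac{\Omega V}{Z_2}\Big|\le6m\Big(\frac{e^{4a}}\eta\Big)^m\Lambda_\eta\le e^{3\varepsilon n/4}\Lambda(X).\tag{C.5}$$

*Step 4: realizing the coefficients.* Put
$$f_k(\beta)=(u^\top\beta)\,c_k(\beta)\,e^{-\beta^\top s^{(k)}}.$$
These functions are real for real $\beta$. By (C.2) and the Cauchy formulas for the coefficients, they are analytic on $\mathcal U$ and bounded there by $e^{Cn^2}$.

Expand $f_k$ in a tensor Chebyshev series in the variables $e^{\beta_j}\in[e^{-R},e^R]$. The product of the Bernstein ellipses with parameter $1+cn^{-2}$ is mapped into $\mathcal U$ by the coordinatewise logarithm. The coefficient with multi-index $\gamma$ therefore has modulus at most $2^pe^{Cn^2}(1+cn^{-2})^{-|\gamma|}$.

Truncating at total degree $n^5$ leaves an error of at most
$$2^pe^{Cn^2}(Cn^2)^p(1+cn^{-2})^{-n^5/2}\le e^{-cn^3}.$$
The truncated series can be written as $\sum_{|\gamma|\le n^5}b_\gamma e^{\beta^\top\gamma}$, with $\sum|b_\gamma|\le e^{Cn^5}$.

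Apply Lemma 2 to each exponential. Since $e^{Cn^5}d^{-d/2}\le e^{-n^3}$, we obtain $F_k\in\mathcal E(S)$ with $\sup_{\mathcal B}|F_k-f_k|\le e^{-cn^3}$. By (C.5), the estimator in (C.1) has bias at most
$$Re^{3\varepsilon n/4}\Lambda(X)+e^{Cn}e^{-cn^3}.$$
By (2), this is at most $e^{\varepsilon n}\Lambda(X)$ for large $n$. The events used do not depend on $u$. ∎

## Appendix D: The Doubly Exponential Rate

We prove Theorem 2. Here $\alpha=0$, and $S=\{s_y:y\in\{0,1\}^n\}$.

### D.1. Construction of an Estimator

Apply Lemma 1 with $m=n$ and $\kappa=1$, and put $L=n^2$. On the additional event $\sum_i\|x_i\|^2\le2np$, every point of $S$ has norm at most $L-1$. Then $S$ is $(d,L)$-norming for every integer $d$ with
$$n^{32}\le d\le d_*:=cp^{-3/2}2^{n/p}.\tag{D.1}$$

Put $h=d^{-d/4}$. For each $y$ and each $\beta\in\mathcal B$,
$$\Big|(u^\top\beta)e^{\beta^\top s_y}-\frac{e^{\beta^\top(s_y+hu)}-e^{\beta^\top s_y}}h\Big|\le hR^2e^{RL}.$$
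Replace $e^{\beta^\top(s_y+hu)}$ by its approximation from Lemma 2, and sum over $y$. This gives an element of $\mathcal E(S)$ within $2^nd^{-d/4}(1+R^2e^{RL})$ of $(u^\top\beta)Z$. Its coefficients have absolute sum at most $2^nd^{d/4}(1+d^{d/4})$. By (1), they define an estimator with
$$\sup_{\beta\in\mathcal B}|\mathbb E_{0,\beta}[T]-u^\top\beta|\le d^{-d/5},\qquad\max_y|T(y)|\le d^d.\tag{D.2}$$

Take $d=\lfloor d_*\rfloor$. Since $n\ge Cp\log n$, we have $d\ge\max\{n^{32},2^{n/(2p)}\}$. Thus $\log(1/B_0(u))\ge(d/5)\log d\ge cp^{-5/2}n2^{n/p}$.

### D.2. A Bound for All Estimators

Let $T$ have worst-case bias $b$. For any finite sum $F(s)=\sum_j\nu_je^{\beta_j^\top s}$ with $\beta_j\in\mathcal B$, equation (1) gives
$$\Big|\sum_y\{T(y)F(s_y)-\partial_uF(s_y)\}\Big|\le b\sum_j|\nu_j|\,Z(\beta_j).\tag{D.3}$$
We construct an $F$ that vanishes on $S$ and whose derivative vanishes at all but one point of $S$. The following lemma, which uses the coefficient inequality of Mahler (1962), controls the remaining derivative.

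**Lemma 3.** *Let $0<\lambda\le1$ and $Q(s)=\sum_{\gamma\in\{0,\dots,k\}^p}c_\gamma e^{\lambda\gamma^\top s}$, with $\sum|c_\gamma|=1$. If $g\sim\mathcal N(0,I_p)$, then*
$$\mathbb E\log|Q(g)|\ge-pk\log(8e/\lambda).$$

**Proof.** The variable $U=e^{\lambda g_1}$ has density at most $1/\lambda$. For every complex $z$, it follows that
$$\mathbb E\log|U-z|\ge\frac1\lambda\int_{-\lambda/2}^{\lambda/2}\log|t|\,dt=-\log(2e/\lambda).$$
For $|z|>1$, write $|U-z|=|z|\,U\,|U^{-1}-z^{-1}|$. Since $\mathbb E\log U=0$ and $U^{-1}$ has the law of $U$, we obtain for all $z$
$$\mathbb E\log|U-z|\ge\log\max\{1,|z|\}-\log(2e/\lambda).$$

Every coefficient of a polynomial $P(U)=c\prod_j(U-z_j)$ of degree at most $k$ has modulus at most $2^k|c|\prod_j\max\{1,|z_j|\}$. Hence $\mathbb E\log|P(U)|$ is at least the logarithm of the modulus of any coefficient, minus $k\log(4e/\lambda)$.

Applying this to the $p$ variables in turn gives $\mathbb E\log|Q(g)|\ge\log\max|c_\gamma|-pk\log(4e/\lambda)$. Finally, $\max|c_\gamma|\ge(k+1)^{-p}\ge2^{-pk}$. ∎

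Put
$$k_i=\lfloor2^{(i-1)/p}\rfloor,\qquad\Delta=4p^22^{n/p},\qquad\lambda=\min\{1,R\}/\Delta.$$
Summing the geometric series gives $1+2p\sum_{i\le n}k_i\le\Delta$.

Let $S_{i-1}$ be the set of subset sums of $x_1,\dots,x_{i-1}$. Since $(k_i+1)^p>2^{i-1}$, some function $Q_i$ of the form in Lemma 3, with $k=k_i$, vanishes on $S_{i-1}$. Gaussian elimination provides a choice that is measurable in $x_1,\dots,x_{i-1}$, and hence independent of $x_i$. Define
$$F(s)=(e^{\lambda u^\top s}-1)\prod_{i=1}^nQ_i(s-x_i)^2.$$
Its frequencies have norm at most $\lambda\Delta\le R$. Its coefficients have absolute sum at most $2\exp(2\lambda p\sum_ik_i\|x_i\|)$.

If $y\ne0$ and $i$ is its last nonzero index, then $s_y-x_i\in S_{i-1}$. Both $F$ and its gradient vanish at $s_y$. At the origin, $F(0)=0$ and $\partial_uF(0)=\lambda\prod_iQ_i(-x_i)^2$. Thus (D.3) gives
$$B_0(u)\ge\frac{\lambda e^{-2W}}{2\max_{\mathcal B}Z},\qquad W=\sum_{i=1}^n\big\{\lambda pk_i\|x_i\|-\log|Q_i(-x_i)|\big\}.$$

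Each term of $W$ is nonnegative, and $W$ does not depend on $u$. Lemma 3, applied conditionally on the earlier rows, gives $\mathbb EW\le C\Delta\log\Delta$. Also, $0\le\log\max_{\mathcal B}Z\le n+R\sum_i\|x_i\|$, and the right side has expectation at most $Cn\sqrt p\le C\Delta\log\Delta$.

By Markov's inequality, with the required probability and for all $u$,
$$\log\frac1{B_0(u)}\le C\Delta\log\Delta\le Cpn2^{n/p}.$$
The last step uses $\log\Delta\le Cn/p$. ∎

## Appendix E: The Trade-off with the Second Moment

We prove Theorem 3. Write $A=\min\{\log M,2^{n/p}\}$.

For the first inequality, put $d=\lfloor A/n^2\rfloor$. Then $d\le d_*$. If $d\ge n^{32}$, the estimator in (D.2) satisfies $\max|T|\le d^d\le e^{nd}\le M$ and has bias at most $Re^{-d}$. Hence $1+\log(R/B_0(u,M))\ge A/n^2$. If $d<n^{32}$, then $A<n^{34}$, and the estimator $T=0$ suffices.

For the second inequality, Theorem 2 covers the case $\log M\ge2^{n/p}$. Suppose that $\log M<2^{n/p}$. With probability tending to one,
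$$\min_i|u^\top x_i|\ge n^{-2},\qquad\sum_i|u^\top x_i|\le n.$$
Let $y_0$ minimize $u^\top s_y$, and put $\ell(s)=u^\top(s-s_{y_0})$. Then $n^{-2}\le\ell(s_y)\le n$ for $y\ne y_0$. Define
$$d=\lceil n^5\log M\rceil,\quad\lambda=\frac R{d+1},\quad v(s)=\frac{1-e^{-\lambda\ell(s)}}{\lambda n},\quad F=v(1-v)^d.$$

We have $\lambda n\le1$ and $u^\top s_{y_0}\le0$. The coefficients of $F$ therefore have absolute sum at most $\{3/(\lambda n)\}^{d+1}$. Its frequencies lie on the segment from $0$ to $-Ru$, where $Z\le2^ne^{Rn}$.

At $s_{y_0}$, we have $F=0$ and $\partial_uF=1/n$. At every other $s_y$, we have $1/(2n^3)\le v\le1$, so
$$|F(s_y)|\le e^{-(d-1)/(2n^3)},\qquad|\partial_uF(s_y)|\le d\,e^{-(d-1)/(2n^3)}.$$
The second moment constraint at $\beta=0$ implies $\sum_y|T(y)|\le2^nM$. The left side of (D.3) is consequently at least
$$\frac1n-2^n(M+d)\,e^{-(d-1)/(2n^3)}\ge\frac1{2n}.$$
It follows that
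$$B_0(u,M)\ge\frac{2^{-n}e^{-Rn}}{2n}\Big(\frac{\lambda n}3\Big)^{d+1}.$$
Since $\log M<2^n$, we have $\log d\le Cn$. Therefore
$$1+\log\frac R{B_0(u,M)}\le Cd\log d\le n^7\log M.\qquad∎$$
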